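\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{step}{Step}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ve}{\varepsilon}
\newcommand{\del}{\partial}
\newcommand{\lra}{\longrightarrow}
\newcommand{\e}{\mathrm{e}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sC}{\mathsf{C}}

\begin{document}

\title{How fast can gradient curves of a convex function\\
separate in a Minkowski normed space?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient flows of convex functions lose the contraction property on non-inner product normed spaces.
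We prove a weak contraction property for all convex functions on $\R^n$
equipped with a smooth, strongly convex (possibly asymmetric) norm.
The distance between two gradient curves is at most a constant multiple of the initial distance,
plus an error governed by the $5/2$-th power of the relative decrease of the slopes.
If the differential of the function is $L$-Lipschitz, then the distance grows in time $t$
at most by the factor $C\exp(C(Lt)^{1/3}\Lambda^{2/3})$,
where $\Lambda$ is the logarithmic decrease of the slopes.
We also give an integral test for uniqueness in terms of the modulus of continuity of the differential,
under a mild regularity condition on the modulus.
Its threshold is given by a functional square root of the logarithm.
All three results are sharp for every such norm with $n \ge 3$ whose unit sphere is not an ellipsoid.
\end{abstract}

\section{Introduction}

Much of the theory of gradient flows of convex functions rests on the \emph{contraction property},
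which says that the distance between two gradient curves never increases.
It holds in Hilbert spaces \cite{Br}, in $\mathrm{CAT}(0)$-spaces \cite{Ma}
and in various other spaces of Riemannian nature (see \cite{AGS,OP}),
and it yields uniqueness and stability at once.
Normed spaces behave differently.
Ohta and Sturm \cite[\S 4]{OS} found a convex function on a normed space whose gradient flow is not contractive,
and Ohta \cite[Theorem~3.1]{Oh} proved that such a function exists
for every strictly convex norm on $\R^n$ not induced from an inner product.

Ohta asked what should replace the contraction property.
He pointed out that no quantitative estimate was available and that uniqueness was open
(see also \cite[p.~4]{AGS}).
By a scaling argument, he was led to the candidate
\begin{equation}\label{eq:candidate}
\|\zeta(t)-\xi(t)\| \le C\|\zeta(0)-\xi(0)\|
\end{equation}
for gradient curves $\xi,\zeta$,
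and he suggested strongly convex functions as another direction \cite[Corollary~3.2, Remark~3.3]{Oh}.

In this article we give an answer for \emph{Minkowski norms},
the smooth and strongly convex (possibly asymmetric) norms of Finsler geometry.
The separation of $\xi$ and $\zeta$ turns out to be controlled by how much they slow down.
Let $|\del f|$ be the slope of a convex function $f\colon \R^n \lra \R$,
and consider the non-increasing function
\begin{equation}\label{eq:S}
S(t):=\sqrt{|\del f|^2\bigl( \xi(t) \bigr) +|\del f|^2\bigl( \zeta(t) \bigr)}.
\end{equation}
With no further assumption on $f$, we prove the \emph{weak contraction property}
\begin{equation}\label{eq:weak}
\|\zeta(t)-\xi(t)\| \le C\|\zeta(0)-\xi(0)\| +CtS(0)\biggl( 1-\frac{S(t)}{S(0)} \biggr)^{5/2}
\end{equation}
(Theorem~\ref{th:weak}).
It has the scaling invariance called for in \cite{Oh},
and $C$ depends only on convexity and smoothness bounds of the norm, not on the dimension.
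When $\d f$ is $L$-Lipschitz, the additive term can be traded for a stretched exponential factor:
\begin{equation}\label{eq:lip}
\|\zeta(t)-\xi(t)\| \le C\exp\bigl( C(Lt)^{1/3}\Lambda^{2/3} \bigr) \|\zeta(0)-\xi(0)\|,
\qquad \Lambda:=\log\frac{S(0)}{S(t)}
\end{equation}
(Theorem~\ref{th:lip}).
Gronwall's lemma gives only the factor $\e^{CLt}$, and we always have $\Lambda \le CLt$.

Between these two regularity classes lies the threshold for uniqueness.
Let $\d f$ have a concave modulus of continuity $\omega$, and put $k(x):=\sqrt{x\omega(1/x)}$.
Under the regularity condition $k(xk(x))=O(k(x))$,
we show that gradient curves are determined by their initial points if
\begin{equation}\label{eq:test}
\int_1^{\infty} \frac{\d x}{x\,k(k(x))} =\infty
\end{equation}
(Theorem~\ref{th:uniq}).
The borderline is thus $k \circ k \approx \log$.
For instance, $\omega(r)=r(\log(1/r))^a$ is admissible for every $a>0$,
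whereas Osgood's criterion requires $a \le 1$.

These results are sharp for \emph{every} Minkowski norm with $n \ge 3$ whose unit sphere is not an ellipsoid,
even among strongly convex functions (Theorem~\ref{th:sharp}).
The error term in \eqref{eq:weak} is attained, up to a constant, by two curves with the same initial point,
so that \eqref{eq:candidate} fails.
The growth in \eqref{eq:lip} occurs, up to the values of the constants, throughout the range $Lt \ge C\Lambda$.
Finally, uniqueness fails for every modulus violating \eqref{eq:test},
such as $\omega(r)=r\exp((\log(1/r))^a)$ with $0<a<1$.

The obstacle identified in \cite[\S 2.2]{Oh} is that the inner product in which convexity can be used
depends on the directions of the curves.
We show that convexity also bounds the mean square oscillation of these directions by the decrease of $S$.
We then replace the inner product with a piecewise constant one,
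and balance the approximation error against the jumps.
This balancing, as well as the use of resonant oscillations to prove optimality,
has a model in the work of Colombini, De Giorgi and Spagnolo \cite{CDS}
on wave equations with rough coefficients.
Our examples are built by prescribing the curves first and then applying a convex extension theorem \cite{ALM};
such a strategy was used for a single Euclidean curve in \cite{DL}.
We refer to \cite{OZ} for the existence theory in asymmetric spaces,
to \cite{CV} and \cite[\S 3]{OSS} for uniqueness questions for doubly nonlinear equations,
and to \cite{RQ} for recent work on descent methods in general norms,
where even the distance to a minimizer can increase.

After some preliminaries in Section~\ref{sc:pre},
we prove the three positive results in Section~\ref{sc:weak}.
Section~\ref{sc:sharp} establishes their sharpness by a single construction
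and closes with some remaining questions.

\section{Preliminaries}\label{sc:pre}

We identify $\R^n$ with its dual via the Euclidean inner product $\langle \cdot,\cdot \rangle$,
and denote by $|\cdot|$ both the Euclidean norm and the operator norm.

\subsection{Gradient curves in Minkowski normed spaces}

A \emph{Minkowski norm} is a positively $1$-homogeneous function $\|\cdot\|$ on $\R^n$,
positive and $C^{\infty}$ on $\R^n \setminus \{0\}$,
such that the Hessian $g_v$ of $E:=\|\cdot\|^2/2$ is positive-definite at each $v \neq 0$ (see \cite{Obook}).
The dual norm $\|\alpha\|_*:=\sup_{\|v\| \le 1}\langle \alpha,v \rangle$ is again a Minkowski norm.
We put $E^*:=\|\cdot\|_*^2/2$ and write $g^*_{\alpha}$ for its Hessian.
The \emph{Legendre transform} $\cL:=\d E^*$ is the inverse map of $\d E$, and
$\langle \alpha,\cL(\alpha) \rangle =\|\alpha\|_*^2 =\|\cL(\alpha)\|^2$.
Fix $M \ge 1$ such that
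\begin{equation}\label{eq:M}
M^{-1}I \le g^*_{\alpha} \le MI, \qquad |g^*_{\alpha}-g^*_{\beta}| \le M|\alpha-\beta|
\qquad \text{for}\ |\alpha|=|\beta|=1.
\end{equation}
Then $\|\cdot\|$ and $\|\cdot\|_*$ agree with $|\cdot|$ up to the factor $\sqrt{M}$,
the map $\cL$ is $M$-Lipschitz, and
\begin{equation}\label{eq:conv}
\frac{|\beta-\alpha|^2}{2M} \le E^*(\beta)-E^*(\alpha)-\langle \beta-\alpha,\cL(\alpha) \rangle
\le \frac{M}{2}|\beta-\alpha|^2 \qquad \text{for all}\ \alpha,\beta.
\end{equation}

Let $f\colon \R^n \lra \R$ be convex.
Its \emph{slope} is the lower semi-continuous function
\[ |\del f|(x):=\sup_{y \neq x} \frac{\max\{f(x)-f(y),0\}}{\|y-x\|}. \]
A Lipschitz curve $\xi\colon [0,T] \lra \R^n$ is a \emph{gradient curve} of $f$ if its \emph{momentum}
$\alpha:=\cL^{-1}(\dot{\xi})$ satisfies $-\alpha(t) \in \del f(\xi(t))$ for almost every $t$.
For convex functions this is equivalent to the energy dissipation identity used in \cite{Oh}
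(see \cite{AGS,OZ}), and the chain rule gives
\begin{equation}\label{eq:chain}
(f \circ \xi)' =-\|\alpha\|_*^2, \qquad \|\dot{\xi}\|=\|\alpha\|_*=|\del f|(\xi)
\qquad \text{almost everywhere}.
\end{equation}
The next fact is well known for limits of minimizing movements \cite[Theorem~2.4.15]{AGS}.
We need it for all gradient curves.

\begin{lemma}\label{lm:slope}
Along any gradient curve $\xi$, the function $\varphi(t):=|\del f|(\xi(t))$
is non-increasing and right-continuous.
\end{lemma}

\begin{proof}
For all $s<t$, \eqref{eq:chain} yields
$\int_s^t \varphi^2 =f(\xi(s))-f(\xi(t)) \le \varphi(s)\int_s^t \varphi$.
By the Cauchy--Schwarz inequality, the mean of $\varphi$ over $[s,t]$ is at most $\varphi(s)$.
Differentiating this mean in $s$, we see that it is non-increasing in $s$,
so the primitive of $\varphi$ is concave.
Its right derivative is non-increasing, right-continuous, at most $\varphi$,
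and equal to $\varphi$ almost everywhere.
By lower semi-continuity, it equals $\varphi$ on $[0,T)$, and $\varphi(T) \le \varphi(T-)$.
\end{proof}

\subsection{Moduli of continuity and convex extension}

By a \emph{modulus} we mean a continuous concave function $\omega\colon [0,\infty) \lra [0,\infty)$
with $\omega(0)=0$ and $\omega(r) \ge r$.
The last condition is a normalization, since only the behavior near $0$ will matter.
The function
\[ k(x):=\sqrt{x\omega(1/x)}, \qquad x>0, \]
is non-decreasing and at least $1$, while $k(x)/\sqrt{x}$ is non-increasing.
We write $f \in C^{1,\omega}$ if, for some $L>0$,
\begin{equation}\label{eq:omega}
|\d f(x)-\d f(y)| \le L\omega(|x-y|) \qquad \text{for all}\ x,y \in \R^n.
\end{equation}
Put $D_f(x,y):=f(x)-f(y)-\langle \d f(y),x-y \rangle$.
A convex function satisfying \eqref{eq:omega} obeys
\begin{equation}\label{eq:coco}
r|\d f(x)-\d f(y)| \le D_f(x,y)+Lr\omega(r) \qquad \text{for all}\ r \ge 0.
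\end{equation}
To see this, evaluate the nonnegative function $D_f(\cdot,y)$
at the point at Euclidean distance $r$ from $x$ in the direction of $\d f(y)-\d f(x)$.
The converse is due to Azagra, Le Gruyer and Mudarra.

\begin{theorem}[Convex extension \cite{ALM}]\label{th:ext}
Let $\omega$ be a modulus, $\lambda \ge 1$, $A \subset \R^n$, $F\colon A \lra \R$ and $G\colon A \lra \R^n$.
Suppose that
\[ r|G(x)-G(y)| \le \lambda\bigl( F(x)-F(y)-\langle G(y),x-y \rangle +r\omega(r) \bigr) \]
for all $x,y \in A$ and $r \ge 0$.
Then there is a convex $C^1$-function $f$ on $\R^n$ with $f=F$ and $\d f=G$ on $A$,
satisfying \eqref{eq:omega} with $L$ an absolute multiple of $\lambda^2$.
\end{theorem}

Indeed, replacing $r$ with $\lambda r$ and using $r\omega(r) \le 2\int_0^r \omega$,
we obtain the condition $(CW^{1,\omega})$ of \cite{ALM} with constant $2\lambda^2$.

\section{Weak contraction in normed spaces}\label{sc:weak}

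In this section, $\|\cdot\|$ is any Minkowski norm, $f\colon \R^n \lra \R$ is convex,
$\xi,\zeta\colon [0,T] \lra \R^n$ are gradient curves of $f$, and $S$ is given by \eqref{eq:S}.

\begin{theorem}[Weak contraction]\label{th:weak}
If $S(0)>0$, then \eqref{eq:weak} holds for all $t \in [0,T]$,
with $C$ depending only on the constant $M$ in \eqref{eq:M}.
\end{theorem}

If $S(0)=0$, then both curves are constant by Lemma~\ref{lm:slope}.

\begin{theorem}[Stretched exponential bound]\label{th:lip}
If $\d f$ is $L$-Lipschitz with respect to $|\cdot|$, then \eqref{eq:lip} holds for all $t \in [0,T]$ with $S(t)>0$,
with $C$ depending only on $M$.
\end{theorem}

\begin{theorem}[Uniqueness]\label{th:uniq}
Let $\omega$ be a modulus satisfying \eqref{eq:test} and
\begin{equation}\label{eq:reg}
k\bigl( xk(x) \bigr) \le \lambda k(x) \qquad \text{for some $\lambda \ge 1$ and all $x \ge 1$}.
\end{equation}
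If $f \in C^{1,\omega}$ and $\xi(0)=\zeta(0)$, then $\xi=\zeta$.
\end{theorem}

\begin{proof}[Proof of Theorems~$\ref{th:weak}$--$\ref{th:uniq}$]
Steps~\ref{st:evi}--\ref{st:mean} prepare the tools, and each of the remaining steps proves one theorem.
Except in the last step, $C$ denotes positive constants depending only on $M$.
Let $\alpha,\beta$ be the momenta of $\xi,\zeta$, and put
\begin{gather*}
y:=\zeta-\xi, \qquad q:=\beta-\alpha, \qquad m:=-\langle q,y \rangle, \\
P:=(\alpha,\beta) \in \R^{2n}, \qquad \Delta(s,t):=S(s)^2-S(t)^2.
\end{gather*}
Almost everywhere, we have $m \ge 0$ by convexity, $|\dot{y}| \le M|q|$, and $E^*(\alpha)+E^*(\beta)=S^2/2$.

\begin{step}[Oscillation of the momenta]\label{st:evi}
Given $z \in \R^n$ and $-\gamma \in \del f(z)$, the function
$D(r):=f(\xi(r))-f(z)+\langle \gamma,\xi(r)-z \rangle$ is nonnegative.
By \eqref{eq:chain} and \eqref{eq:conv},
\begin{equation}\label{eq:evi}
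\dot{D} =\langle \gamma-\alpha,\cL(\alpha) \rangle
\le E^*(\gamma)-E^*(\alpha)-\frac{|\gamma-\alpha|^2}{2M}.
\end{equation}
The same holds along $\zeta$.
For almost every $s$, we may take $(z,\gamma)=(\xi(s),\alpha(s))$ for $\xi$
and $(z,\gamma)=(\zeta(s),\beta(s))$ for $\zeta$.
Integrating over $[s,t]$, adding, and using Lemma~\ref{lm:slope}, we obtain
\begin{equation}\label{eq:osc}
H(s,t)+\frac{1}{2M}\int_s^t |P(r)-P(s)|^2 \,\d r \le \frac{t-s}{2}\Delta(s,t).
\end{equation}
Here $H(s,t) \ge 0$ is the sum of the two values $D(t)$.
If $f$ is $C^1$, then $H(s,t)=D_f(\xi(t),\xi(s))+D_f(\zeta(t),\zeta(s))$ and \eqref{eq:osc} holds for all $s<t$.

Now interchange the two choices of $(z,\gamma)$.
The two values $D(s)$ then add up to $m(s)$, so that $\widetilde{P}:=(\beta,\alpha)$ satisfies
\[ \frac{1}{2M}\int_s^t |P(r)-\widetilde{P}(s)|^2 \,\d r \le m(s)+\frac{t-s}{2}\Delta(s,t). \]
Since $|P-\widetilde{P}|^2=2|q|^2$, this and \eqref{eq:osc} give
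\begin{equation}\label{eq:auto}
|q(s)|^2 \le 2M\biggl( \frac{m(s)}{t-s}+\Delta(s,t) \biggr)
\end{equation}
for almost every $s$ and all $t>s$.
Thus, up to the error $\Delta$, any convex function behaves along the two curves
as if its differential had Lipschitz constant of order $1/(t-s)$.
\end{step}

\begin{step}[Adapted inner products]\label{st:B}
We claim that to each $P=(\alpha,\beta) \in \R^{2n} \setminus \{0\}$
one can assign a symmetric matrix $\cB(P)$ with $C^{-1}I \le \cB(P) \le CI$ and
\begin{equation}\label{eq:B}
\cB(P)\bigl( \cL(\beta)-\cL(\alpha) \bigr)=\beta-\alpha, \qquad
|\cB(P')-\cB(P)| \le C\frac{|P'-P|}{|P|}.
\end{equation}
By homogeneity, it suffices to construct $\cB^{-1}$ as a Lipschitz map on $\{|P|=1\}$.
Write $q=\beta-\alpha$ and $v=\cL(\beta)-\cL(\alpha)$,
so that $|v| \le M|q|$ and $\langle v,q \rangle \ge |q|^2/M$.
Where $|q| \le 1/2$, the segment from $\alpha$ to $\beta$ stays at distance at least $1/5$ from the origin,
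and we use the mean of $g^*$ over this segment.
Where $|q| \ge 1/4$, we use the matrix
\[ I-\frac{q \otimes q}{|q|^2}+\frac{v \otimes v}{\langle v,q \rangle}, \]
familiar from the BFGS method.
Its quadratic form at $x=aq+x^{\perp}$, where $x^{\perp} \perp q$, is
$|x^{\perp}|^2+\langle v,x \rangle^2/\langle v,q \rangle$.
This is comparable to $|x|^2$, because $|a|\langle v,q \rangle \le |\langle v,x \rangle|+|v||x^{\perp}|$.
Both matrices send $q$ to $v$, and are bounded, uniformly positive-definite and Lipschitz on their regions.
Gluing them by a Lipschitz cut-off function of $|q|$ proves the claim.

On a time interval where $S>0$, put $B(r):=\cB(P(r))$, so that $B\dot{y}=q$.
Let $\bar{B}$ be a step function whose values are symmetric matrices with the same bounds as $\cB$.
We denote by $J$ the sum of the norms of its jumps, and set
\[ b:=|B-\bar{B}|, \qquad Y:=\langle \bar{B}y,y \rangle^{1/2}. \]
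Then $Y$ is comparable to $\|y\|$, and the jumps altogether multiply $Y$ by at most $\e^{CJ}$.
Between the jumps,
\begin{equation}\label{eq:Y}
Y\dot{Y} =-m+\langle (\bar{B}-B)\dot{y},y \rangle \le -m+Cb|q|Y.
\end{equation}
If $f$ satisfies \eqref{eq:omega}, we apply \eqref{eq:coco} with $r=CbY$ and note that $D_f(\zeta,\xi) \le m$.
This gives
\begin{equation}\label{eq:Yomega}
\dot{Y} \le CLb\,\omega(bY).
\end{equation}
(Division by $Y$ is harmless, since $\dot{Y}=0$ almost everywhere on $\{Y=0\}$.)
\end{step}

\begin{step}[Averaging in time]\label{st:mean}
Let $S(t)>0$ and $\Lambda=\log(S(0)/S(t))$.
Divide $[0,t]$ into $N$ intervals $I_1,\ldots,I_N$ of equal length,
and let $\bar{B}$ on $I_i$ be the mean $B_i$ of $B$ over $I_i$.
We claim that
\begin{equation}\label{eq:mean}
\int_0^t b^2 \le \frac{Ct\Lambda}{N}, \qquad J \le C\sqrt{(N-1)\Lambda}.
\end{equation}
For $[t_1,t_2] \subset [0,t]$ and almost every $s \in [t_1,t_2]$, \eqref{eq:osc} and \eqref{eq:B} show that
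\[ \int_s^{t_2} |B(r)-B(s)|^2 \,\d r \le C(t_2-t_1)\frac{\Delta(s,t_2)}{S(s)^2}
\le C(t_2-t_1)\log\frac{S(t_1)}{S(t_2)}. \]
Hence the mean of $|B(r)-B(s)|^2$ over $[t_1,t_2]^2$ is at most $C\log(S(t_1)/S(t_2))$.
Let $\Lambda_i$ be the decrease of $\log S$ on $I_i$.
Applying this bound to $I_i$ and to $I_i \cup I_{i+1}$, we deduce from Jensen's inequality that
\[ \int_{I_i} b^2 \le \frac{Ct\Lambda_i}{N}, \qquad |B_{i+1}-B_i|^2 \le C(\Lambda_i+\Lambda_{i+1}). \]
Summation and the Cauchy--Schwarz inequality give \eqref{eq:mean}.
\end{step}

\begin{step}[Proof of Theorem~\ref{th:weak}]
Let $t>0$ and $\delta:=1-S(t)/S(0)$, so that $\Delta(0,t) \le 2S(0)^2\delta$.
We begin with a rough estimate.
As $m \le |q||y|$, it follows from \eqref{eq:auto} that
$|q(s)| \le C|y(s)|/(t-s)+CS(0)\sqrt{\delta}$.
By \eqref{eq:osc}, the mean of $|q-q(s)|$ over $[s,t]$ is at most $CS(0)\sqrt{\delta}$.
Integrating $|\dot{y}| \le M|q|$, we find
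\begin{equation}\label{eq:rough}
|y(t)| \le C|y(s)|+C(t-s)S(0)\sqrt{\delta}
\end{equation}
for almost every, and hence every, $s \in [0,t]$.
Taking $s=0$ settles the cases $\delta=0$ and $\delta \ge 1/2$.

For $0<\delta<1/2$, put $\tau:=t\delta^2$ and apply Step~\ref{st:mean} on $[0,t-\tau]$
with $N=\lceil 1/\delta \rceil$.
The decrease of $\log S$ is at most $2\delta$, so $\int_0^{t-\tau} b^2 \le C\tau$ and $J \le C$.
We insert \eqref{eq:auto}, for the interval $[s,s+\tau]$, into \eqref{eq:Y}
and absorb the term containing $\sqrt{m}$ into $-m$ by Young's inequality.
The result is
\[ \dot{Y}(s) \le \frac{Cb(s)^2}{\tau}Y(s)+Cb(s)\sqrt{\Delta(s,s+\tau)}. \]
Moreover,
\[ \int_0^{t-\tau} \Delta(s,s+\tau) \,\d s =\int_0^{\tau} S^2-\int_{t-\tau}^t S^2 \le 2\tau S(0)^2\delta. \]
Gronwall's lemma and the Cauchy--Schwarz inequality therefore yield
\[ |y(t-\tau)| \le C|y(0)|+C\tau S(0)\sqrt{\delta}. \]
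By \eqref{eq:rough} with $s=t-\tau$, the same bound holds for $|y(t)|$.
Since $\tau\sqrt{\delta}=t\delta^{5/2}$, this is \eqref{eq:weak}.
\end{step}

\begin{step}[Proof of Theorem~\ref{th:lip}]
For $\omega(r)=r$, \eqref{eq:Yomega} reads $\dot{Y} \le CLb^2 Y$.
Thus \eqref{eq:mean} implies
\[ |y(t)| \le C\exp\biggl( \frac{CLt\Lambda}{N}+C\sqrt{(N-1)\Lambda} \biggr)|y(0)|. \]
Choosing $N \ge 1$ with $N-1 \le (Lt)^{2/3}\Lambda^{1/3} \le N$, we obtain \eqref{eq:lip}.
\end{step}

\begin{step}[Proof of Theorem~\ref{th:uniq}]
If $k$ is bounded, then the vector field $\cL(-\d f)$ is Lipschitz and the assertion is classical.
Let $k$ be unbounded, and suppose that $y(0)=0$ but $y \not\equiv 0$.
After translating and shortening the time interval,
we may assume that $y(0)=0$, $y \neq 0$ on $(0,T]$, and $S(T)>0$.
The constants may now depend on $f$, $\omega$ and the curves.
We claim that, if $x$ is large and $|y| \ge 1/x$ on $[s,t]$, then
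\begin{equation}\label{eq:scale}
\log\frac{|y(t)|}{|y(s)|} \le C_1+C_1 k\bigl( k(x) \bigr)\sqrt{(t-s)\Delta(s,t)},
\end{equation}
where $C_1$ is independent of $x$, $s$ and $t$.

Put $X:=k(x)$ and $\ve:=1/X$.
Starting from $s_0:=s$, let $s_{i+1}$ be the first time in $(s_i,t]$ at which $|P-P(s_i)|=\ve$.
As $P$ is uniformly continuous, this procedure stops at some $s_N$.
Take $\bar{B}:=B(s_i)$ on the interval beginning at $s_i$.
Then $b \le C\ve$ and $J \le CN\ve$.
Since $\omega(r)=rk(1/r)^2$, we deduce from \eqref{eq:Yomega} and \eqref{eq:reg} that
\[ \dot{Y}/Y \le C\ve^2 k(x/\ve)^2 \le C\lambda^2. \]

It remains to estimate $N$.
Put $r:=\ve/(4L\lambda^6 k(X)^2)$.
For large $x$ we have $1/r \le Xk(X)^3$, and three applications of \eqref{eq:reg} give
$k(1/r) \le \lambda^3 k(X)$.
Hence $4L\omega(r) \le \ve$.
Applying \eqref{eq:coco} along each curve and then \eqref{eq:osc}, we obtain for $i<N$
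\[ r\ve \le H(s_i,s_{i+1})+2Lr\omega(r)
\le \frac{s_{i+1}-s_i}{2}\Delta(s_i,s_{i+1})+\frac{r\ve}{2}. \]
By the Cauchy--Schwarz inequality, $N\sqrt{r\ve} \le \sqrt{(t-s)\Delta(s,t)}$.
Therefore $N\ve \le Ck(X)\sqrt{(t-s)\Delta(s,t)}$, which proves \eqref{eq:scale}.

Put $R:=\e^{C_1+1}$ and, for large $j$, let $t_j$ be the last time at which $|y|=R^{-j}$.
Using \eqref{eq:scale} on $[t_j,t_{j-1}]$ with $x=R^j$, we get
\[ \frac{1}{k(k(R^j))} \le C_1\sqrt{(t_{j-1}-t_j)\Delta(t_j,t_{j-1})}. \]
The sum of the right-hand sides is at most $C_1\sqrt{T}S(0)$.
As $k \circ k$ is monotone, this contradicts \eqref{eq:test}. \qedhere
\end{step}
\end{proof}

\section{Sharpness}\label{sc:sharp}

We call $f$ \emph{strongly convex} if $f-K|\cdot|^2/2$ is convex for some $K>0$.
In this section, the positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$,
depend only on the norm.

\begin{theorem}[Sharpness]\label{th:sharp}
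Let $\|\cdot\|$ be a Minkowski norm on $\R^n$, $n \ge 3$,
whose unit sphere is not an ellipsoid $($with any center$)$.
In each of the following cases, there are a strongly convex $C^1$-function $f\colon \R^n \lra \R$
and gradient curves $\xi,\zeta\colon [0,T] \lra \R^n$ of $f$, with $S>0$, having the stated properties.
\begin{enumerate}[{\rm (i)}]
\item We have $\xi(0)=\zeta(0)$, $S(0) \asymp 1$ and, for $t \in (0,T]$,
\[ 1-\frac{S(t)}{S(0)} \asymp t, \qquad \|\zeta(t)-\xi(t)\| \asymp t^{7/2}. \]
Thus the two sides of \eqref{eq:weak} are comparable.
\item Let $L,T,\Lambda>0$ be given with $LT \ge C\Lambda$.
Then $\d f$ is $L$-Lipschitz, $\log(S(0)/S(T)) \le \Lambda$, and
\[ \|\zeta(T)-\xi(T)\| \ge c\exp\bigl( c(LT)^{1/3}\Lambda^{2/3} \bigr)\|\zeta(0)-\xi(0)\| >0. \]
\item Let $\omega$ be any modulus for which the integral in \eqref{eq:test} is finite.
Then $f \in C^{1,\omega}$, $\xi(0)=\zeta(0)$, and $\xi(t) \neq \zeta(t)$ for $t \in (0,T]$.
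\end{enumerate}
\end{theorem}

The two curves will wind around each other,
while their momenta run along a small deltoid of size $\ve$,
the three-cusped curve known from Kakeya's needle problem.
Each turn increases the logarithm of the distance by an amount of order $\ve$,
whereas convexity only requires the logarithm of the slope to drop by an amount of order $\ve^2$.

\begin{proof}
\setcounter{step}{0}
Steps~\ref{st:frame}--\ref{st:ext} give a construction depending on two functions $\ve$ and $\theta$,
which are chosen in Step~\ref{st:param}.

\begin{step}[Choice of a frame]\label{st:frame}
Let $\sC_v$ be the third derivative of $E$ at $v \neq 0$ (twice the Cartan tensor),
and note that $\sC_v(v,\cdot,\cdot)=0$.
We use the theorem of Matsumoto and H\=oj\=o \cite{MH} in the following form.
Suppose that $n \ge 3$ and that, for every $v \neq 0$, the function $x \longmapsto \sC_v(x,x,x)/g_v(x,x)$
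is linear on the $g_v$-orthogonal complement of $v$ (that is, the norm is C-reducible).
Then the Minkowski norm is a Randers norm; equivalently, its unit sphere is an ellipsoid.

Under our hypothesis, therefore, this function fails to be linear on some $2$-plane
$g_{e_0}$-orthogonal to some $e_0$ with $\|e_0\|=1$.
A linear change of coordinates affects only the constants.
So we may assume that $g_{e_0}=I$ and that the plane has an orthonormal basis $e_1,e_2$.
Then $\cL(e_0)=e_0$ and $g^*_{e_0}=I$.
Put
\[ \sC:=\sC_{e_0}, \qquad a(\phi):=(\cos\phi)e_1+(\sin\phi)e_2, \qquad \gamma:=\sC(a,a,a), \]
and denote derivatives in $\phi$ by primes.
The function $\gamma$ consists of first and third harmonics, and the third one is nonzero.
Hence $\gamma'+\gamma''' \not\equiv 0$.
We have $\gamma'=3\sC(a,a,a')$ and $\gamma''+3\gamma=6\sC(a,a',a')$.
For a smooth $2\pi$-periodic function $\kappa$, integration by parts thus shows that
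\[ \Gamma:=\sC(\kappa a+\kappa'a',a,a') \qquad \text{satisfies} \qquad
\int_0^{2\pi} \Gamma =-\frac{1}{6}\int_0^{2\pi} \kappa(\gamma'+\gamma'''). \]
Choose as $\kappa$ the multiple of $\gamma'+\gamma'''$ for which $\Gamma$ has mean $-2$.
Then there is a periodic function $\chi$ with
\begin{equation}\label{eq:chi}
\chi'+\Gamma=-2.
\end{equation}
\end{step}

\begin{step}[The two curves]\label{st:curves}
Let $U=[u_0,u_1]$ or $U=(-\infty,u_1]$.
Let $\ve,\theta$ be positive $C^2$-functions of $u \in U$
such that the first two derivatives of $\log\ve$ and $\log\theta$ are bounded by $1$ in absolute value,
and $T:=\int_U \theta/\ve$ is finite.
Define
\[ t:=\int_{\inf U}^u \frac{\theta}{\ve}, \qquad \phi:=\int_{u_1}^u \frac{1}{\ve}, \qquad
\rho:=\e^{-t}, \qquad \sigma:=\frac{\e^u}{\rho\theta}. \]
We regard every quantity as a function of $u$, $t$ or $\phi$, as convenient.
Note that $\d u=\ve \,\d\phi$ and $\d t=\theta \,\d\phi$; dots denote derivatives in $t$.
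Assume that
\begin{equation}\label{eq:H}
\ve^2 \le \eta\theta, \qquad \theta \le \ve, \qquad \sigma^2 \le \eta\ve\theta,
\end{equation}
where $\eta \in (0,1)$ is a sufficiently small number depending only on the norm.
The constants in Steps~\ref{st:curves}--\ref{st:cross} are independent of $\eta$.
By \eqref{eq:H}, we have $\ve \le \eta$ and $\sigma \le \sqrt{\eta}\,\ve$,
and the logarithmic derivatives of $\ve,\theta,\rho,\sigma$ in $\phi$ are $O(\ve)$.

Put
\begin{gather*}
h:=\ve\kappa(\phi), \qquad z:=ha+h'a', \qquad V:=\cL(e_0+z), \\
\ell:=\exp\bigl( u+\ve\chi(\phi) \bigr), \qquad w:=\ell(a-he_0), \qquad W:=\dot{w}/\rho.
\end{gather*}
Then $\ell \asymp \e^u=\rho\theta\sigma$, and
\begin{equation}\label{eq:zw}
z'=(h+h'')a', \qquad w'=\frac{\ell'}{\ell}w+\ell(a'-h'e_0).
\end{equation}
These definitions ensure the exact relations
\begin{equation}\label{eq:orth}
\langle e_0+z,w \rangle =\langle e_0+z,W \rangle =0.
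\end{equation}
We also have
\begin{gather*}
z,\ z',\ V'=O(\ve), \qquad V=e_0+z+O(\ve^2), \\
W=\sigma\bigl( a'+O(\ve) \bigr), \qquad W'=O(\sigma).
\end{gather*}
The curves, their momenta and the intended values of $f$ along them are
\[ \xi_{\pm}(t):=\int_0^t \rho V \pm w(t), \qquad
\alpha_{\pm}:=\cL^{-1}(\dot{\xi}_{\pm}), \qquad
F_{\pm}(t):=-\int_0^t \|\dot{\xi}_{\pm}\|^2. \]
Since $\dot{\xi}_{\pm}=\rho(V \pm W)$, we can write
\begin{equation}\label{eq:Q}
\alpha_{\pm}=\rho(e_0+z+Q_{\pm}), \qquad Q_{\pm}=\pm g_V W+O(\sigma^2), \qquad Q'_{\pm}=O(\sigma).
\end{equation}

Let us estimate the speeds.
As $z' \perp e_0$, we have
$\langle e_0+z,V' \rangle =[E^*(e_0+z)]'=\langle V,z' \rangle =O(\ve^2)$.
By \eqref{eq:orth}, $\langle e_0+z,W' \rangle =-\langle z',W \rangle =O(\ve^2)$.
It follows that
\[ [E(V \pm W)]'=\langle e_0+z+Q_{\pm},V' \pm W' \rangle =O(\ve^2)=O(\eta\theta). \]
Consequently, for small $\eta$,
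\begin{equation}\label{eq:speed}
\|\alpha_{\pm}\|_* \asymp \rho, \qquad -2 \le \frac{\d}{\d t}\log\|\alpha_{\pm}\|_* \le -\frac{1}{2}.
\end{equation}

To apply Theorem~\ref{th:ext}, we need lower bounds for
\[ D_{ij}(t,s):=F_i(t)-F_j(s)+\langle \alpha_j(s),\xi_i(t)-\xi_j(s) \rangle, \qquad i,j \in \{+,-\}. \]
For two times $s,t$, put $\psi:=\min\{|\phi(t)-\phi(s)|,1\}$ and $\Theta:=|\rho(t)-\rho(s)|$.
A bar will indicate the larger of the values at $s$ and $t$.
Since $\theta \le 1$ changes by a bounded factor on $\phi$-intervals of length $1$,
\begin{equation}\label{eq:Theta}
\min\{|t-s|,1\} \ge c\bar{\theta}\psi, \qquad
\Theta \asymp \bar{\rho}\min\{|t-s|,1\} \ge c\bar{\rho}\bar{\theta}\psi.
\end{equation}
\end{step}

\begin{step}[Two points on the same curve]\label{st:same}
We claim that
\begin{equation}\label{eq:same}
D_{jj}(t,s) \ge c\Theta^2.
\end{equation}
Put $\nu:=\|\alpha_j\|_*$ and $\hat{\alpha}:=\alpha_j/\nu$.
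From \eqref{eq:Q}, \eqref{eq:H} and \eqref{eq:Theta}, we have
\[ |\hat{\alpha}(t)-\hat{\alpha}(s)|^2 \le C\bar{\ve}^2\psi^2 \le C\eta\min\{|t-s|,1\}. \]
By \eqref{eq:conv}, the same bound holds for
$|1-\langle \hat{\alpha}(s),\cL(\hat{\alpha}(t)) \rangle|$.
On the other hand, \eqref{eq:speed} gives
$|\nu(s)-\nu(t)| \asymp \bar{\nu}\min\{|t-s|,1\} \asymp \Theta$.
Therefore
\begin{align*}
\del_t D_{jj}(t,s)
&=\nu(t)\Bigl( \nu(s)\bigl\langle \hat{\alpha}(s),\cL(\hat{\alpha}(t)) \bigr\rangle-\nu(t) \Bigr) \\
&=\nu(t)\bigl( \nu(s)-\nu(t) \bigr)\bigl( 1+O(\eta) \bigr).
\end{align*}
This has the same sign and order of magnitude as
$\rho(t)(\rho(s)-\rho(t))=\del_t[\Theta^2/2]$.
Integration from $t=s$ proves \eqref{eq:same}.
\end{step}

\begin{step}[Two points on different curves]\label{st:cross}
Put $\mu:=\ve\e^{2u}/\theta=\rho^2\sigma^2\ve\theta$.
We claim that
\begin{equation}\label{eq:cross}
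D_{ij}(t,s) \ge c\bigl( \mu(t)+\Theta^2 \bigr) \qquad \text{for}\ i \neq j.
\end{equation}
First let $s=t$.
We have $g_V=I+\sC(z,\cdot,\cdot)+O(\ve^2)$ and $z=\ve(\kappa a+\kappa'a')+O(\ve^2)$.
Thus \eqref{eq:zw} and \eqref{eq:chi} give
\begin{equation}\label{eq:key}
\frac{g_V(w',w)}{\ell^2} =\frac{\ell'}{\ell}+\sC(z,a,a')+O(\ve^2)
=\ve(1+\chi'+\Gamma)+O(\ve^2) =-\ve+O(\ve^2).
\end{equation}
This is where the hypothesis on the norm enters.
At every instant $w$ is shrinking with respect to the current inner product $g_V$,
and yet $|w| \asymp \e^u$ grows.

Put $Z:=\rho^2\sigma^3\theta=\e^{3u}/(\rho\theta^2)$, so that $Z=\mu\sigma/\ve \le \sqrt{\eta}\,\mu$.
By \eqref{eq:orth}, \eqref{eq:Q} and \eqref{eq:key},
\begin{equation}\label{eq:pair}
\langle \alpha_j,\xi_i-\xi_j \rangle =-\frac{2}{\theta}g_V(w',w)+O(\rho\sigma^2\ell)
=2\mu\bigl( 1+O(\ve) \bigr)+O(Z).
\end{equation}
Next we estimate $F_+-F_-$.
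In the Taylor expansion of $E(V+W)-E(V-W)$ in $W$,
the even terms cancel and the linear term vanishes by \eqref{eq:orth}.
As $a'(\phi)=a(\phi+\pi/2)$, we find
\[ (F_+-F_-)' =-2\theta\rho^2\bigl( E(V+W)-E(V-W) \bigr)
=-\frac{2}{3}Z\,\gamma\Bigl( \phi+\frac{\pi}{2} \Bigr)+O(\ve Z). \]
The function $\gamma$ has a bounded primitive, and $Z'=O(\ve Z)$.
Moreover, $\d(\log Z)/\d u \ge 1$, so $Z$ is increasing and $\int_{\inf U}^u Z \le Z(u)$.
Integrating by parts and recalling $\ve \,\d\phi=\d u$, we obtain $|F_+-F_-| \le CZ$.
Together with \eqref{eq:pair}, this shows that $D_{ij}(t,t) \ge \mu(t)$ for small $\eta$.

For general $s$, we use the identity
\[ D_{ij}(t,s)=D_{ij}(t,t)+D_{jj}(t,s) \pm 2R, \qquad
R:=\langle \alpha_j(s)-\alpha_j(t),w(t) \rangle. \]
By \eqref{eq:orth} and \eqref{eq:Q},
\[ R=\rho(s)\ell(t)\bigl\langle z(s)-z(t),a(\phi(t)) \bigr\rangle
+\bigl\langle (\rho Q_j)(s)-(\rho Q_j)(t),w(t) \bigr\rangle. \]
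If $\psi<1$, then the first inner product is $O(\ve\psi^2)$, because $z'$ is parallel to $a'$.
Hence \eqref{eq:H} and \eqref{eq:Theta} yield
\[ |R| \le C\rho^2\theta\sigma\ve\psi^2+C\rho^2\theta\sigma^2\psi
\le C\eta\Theta^2+C\sqrt{\eta}\,\Theta\sqrt{\mu(t)}. \]
If $\psi=1$, then
\[ |R| \le C\bar{\rho}\bar{\ve}\ell(t) \le C\bar{\rho}^2\bar{\ve}^2\bar{\theta} \le C\eta\Theta^2. \]
In both cases $R$ is absorbed by $D_{ij}(t,t)+D_{jj}(t,s)$ for small $\eta$.
This proves \eqref{eq:cross}, and we now fix $\eta$.
\end{step}

\begin{step}[The convex function]\label{st:ext}
Suppose that a modulus $\omega$ satisfies, on $U$,
\begin{equation}\label{eq:Homega}
\e^u/\theta \le \omega(\ve\e^u), \qquad \ve \le \omega(\theta^2/\ve).
\end{equation}
Fix $i,j,s,t$ and write $D:=D_{ij}(t,s)$.
Since $|\dot{\xi}_j| \le C\rho$ and $\ell^2 \le C\mu$, we deduce from \eqref{eq:same} and \eqref{eq:cross} that
\begin{equation}\label{eq:strong}
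|\xi_i(t)-\xi_j(s)|^2 \le CD.
\end{equation}
Consider the following pairs $(p_1,p_2)$:
\[ \bigl( \sqrt{D},\sqrt{D} \bigr), \qquad
\bigl( \rho\psi\ve,\ \rho\psi\theta^2/\ve \bigr)\ \text{at $s$ and at $t$}, \qquad
\bigl( \e^u/\theta,\ \ve\e^u \bigr)\ \text{at $t$}, \]
the last one only when $i \neq j$.
By \eqref{eq:Q}, \eqref{eq:strong} and $\Theta \le C\sqrt{D}$,
the quantity $|\alpha_i(t)-\alpha_j(s)|+|\xi_i(t)-\xi_j(s)|$
is at most $C$ times the sum of their first entries.
Each pair satisfies $p_1 \le \omega(p_2)$, by \eqref{eq:Homega} and concavity,
and $p_1 p_2 \le CD$, by \eqref{eq:Theta}, \eqref{eq:same} and \eqref{eq:cross}.
Distinguishing $r \le p_2$ from $r>p_2$, we see that $rp_1 \le p_1 p_2+r\omega(r)$.
Therefore
\begin{equation}\label{eq:jet}
r\bigl( |\alpha_i(t)-\alpha_j(s)|+|\xi_i(t)-\xi_j(s)| \bigr) \le C\bigl( D+r\omega(r) \bigr)
\qquad \text{for all}\ r \ge 0.
\end{equation}

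Distinct pairs $(i,t)$ give distinct points (we omit $t=0$ when $U$ is unbounded),
since $\xi_i(t)=\xi_j(s)$ forces $D_{ij}(t,s)+D_{ji}(s,t)=0$.
At $x=\xi_i(t)$, prescribe
\[ F(x):=F_i(t)-\frac{K}{2}|x|^2, \qquad G(x):=-\alpha_i(t)-Kx. \]
Subtracting the quadratic function changes $D$ into $D-K|\xi_i(t)-\xi_j(s)|^2/2$.
By \eqref{eq:strong}, this is at least $D/2$ for a small constant $K>0$.
Hence \eqref{eq:jet} verifies the hypothesis of Theorem~\ref{th:ext}.
Adding $K|\cdot|^2/2$ to the extension, we obtain a strongly convex function $f$
which satisfies \eqref{eq:omega} with a constant $L=C_0$ depending only on the norm,
and for which $\d f(\xi_{\pm})=-\alpha_{\pm}$.
Thus $\xi:=\xi_-$ and $\zeta:=\xi_+$ are gradient curves of $f$ on $[0,T]$.
By construction and \eqref{eq:speed},
\begin{equation}\label{eq:out}
\|\zeta-\xi\| \asymp \e^u, \qquad S(0) \asymp 1, \qquad \frac{t}{2} \le \log\frac{S(0)}{S(t)} \le 2t.
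\end{equation}
When $U$ is unbounded, both curves start from the origin.
\end{step}

\begin{step}[Choice of the parameters]\label{st:param}
(i) Take $U=(-\infty,u_1]$, $\ve=\e^{2u/7}$ and $\theta=\ve^2/\eta$.
Then $t=7\ve/(2\eta)$ and $\sigma=\eta\ve^{3/2}/\rho$,
so \eqref{eq:H} holds if $u_1$ is sufficiently negative.
Condition \eqref{eq:Homega} holds for $\omega(r)=r+r^{1/3}$.
Since $\e^u \asymp t^{7/2}$, the assertion follows from \eqref{eq:out}.

(ii) Multiplying $f$ by a positive number and rescaling time preserves $LT$ and $S(0)/S(T)$.
So we may assume that $T=\Lambda/2$, and the hypothesis then says that $L$ is large.
Take the constants $\ve=(C_0/L)^{1/3} \le \eta$ and $\theta=\ve^2/\eta$,
and an interval $U$ of length $\eta T/\ve$.
Again \eqref{eq:H} holds if $u_1$ is sufficiently negative,
and \eqref{eq:Homega} holds for $\omega(r)=r/\ve^3$.
Hence $\d f$ is $L$-Lipschitz.
As $u_1-u_0 \asymp L^{1/3}T \asymp (LT)^{1/3}\Lambda^{2/3}$, the assertion follows from \eqref{eq:out}.

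(iii) The finiteness of the integral forces $k$ to be unbounded.
With $x:=\e^{-u}$ and $X:=k(x)$, put
\[ \theta_0:=\frac{1}{X}, \qquad \ve_0:=\frac{k(X)}{X}. \]
By hypothesis, $\theta_0/\ve_0=1/k(k(x))$ is integrable in $u$ near $-\infty$, and it tends to $0$.
Moreover, as $u \to -\infty$,
\[ \frac{\ve_0^2}{\theta_0}=\omega(1/X) \to 0, \qquad
\frac{\e^{2u}}{\ve_0\theta_0^3}=\frac{\omega(1/x)^2}{k(X)} \to 0. \]
Once $\ve_0 \le 1$, concavity gives
\[ \omega(\ve_0\e^u) \ge \ve_0\omega(1/x) =\frac{Xk(X)}{x} \ge \frac{\e^u}{\theta_0}, \qquad
\omega\biggl( \frac{\theta_0^2}{\ve_0} \biggr) \ge \frac{\omega(1/X)}{k(X)} =\ve_0. \]
The monotonicity of $k(x)$ and $k(x)/\sqrt{x}$ shows that
$\log\ve_0$ and $\log\theta_0$ are $1/2$-Lipschitz in $u$.
Averaging them twice over unit intervals, we obtain functions $\log\ve$ and $\log\theta$
with the derivative bounds of Step~\ref{st:curves}, and with $\ve \asymp \ve_0$, $\theta \asymp \theta_0$.
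On $U=(-\infty,u_1]$ with $u_1$ sufficiently negative, \eqref{eq:H} holds,
and so does \eqref{eq:Homega} for a constant multiple of $\omega$.
Step~\ref{st:ext} now gives the assertion. \qedhere
\end{step}
\end{proof}

For symmetric Minkowski norms in dimension at least three,
the characterization of inner products in \cite{Oh} thereby becomes a gap phenomenon.

\begin{corollary}\label{cr:gap}
For a symmetric Minkowski norm on $\R^n$ with $n \ge 3$, the following are equivalent.
\begin{enumerate}[{\rm (a)}]
\item The norm comes from an inner product.
\item For some $C$, the estimate \eqref{eq:weak} holds for all convex functions and their gradient curves
with $5/2$ replaced by a larger exponent.
\item There is a positive function $\Phi$ with $\log\Phi(s)=o(s^{1/3})$ as $s \to \infty$ such that
\[ \|\zeta(t)-\xi(t)\| \le \Phi(Lt)\|\zeta(0)-\xi(0)\| \]
whenever $f$ is convex, $\d f$ is $L$-Lipschitz and $S(t) \ge S(0)/2$.
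\end{enumerate}
\end{corollary}

\begin{proof}
The contraction property shows that (a) implies (b) and (c).
If (a) fails, then the unit sphere, being symmetric about the origin, is not an ellipsoid.
Then (b) fails by Theorem~\ref{th:sharp}(i), and (c) fails by Theorem~\ref{th:sharp}(ii) with $\Lambda=\log 2$.
\end{proof}

\begin{remark}
\begin{enumerate}[(a)]
\item
Taking $\Lambda$ proportional to $LT$ in Theorem~\ref{th:sharp}(ii) produces the growth $c\e^{cLT}$.
For these norms, therefore, convexity does not improve the order of the exponent in Gronwall's estimate
if only $L$ and $t$ are taken into account.
\item
Theorems~\ref{th:weak}--\ref{th:uniq} also hold for $n=2$ and for Randers norms,
but we make no claim of sharpness there.
They do not cover the $\ell^p$-norms with $p \neq 2$, for which \eqref{eq:M} fails.
It would be interesting to know the corresponding exponents.
\item
The natural next problem is a version of \eqref{eq:weak} for geodesically convex functions on Finsler manifolds,
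with constants controlled by curvature bounds.
The main point would be a substitute for \eqref{eq:evi}, where we compared momenta at different points.
\end{enumerate}
\end{remark}

\end{document}
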